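# Locality and Revenue Loss of Randomized Linear Programming Bid Prices on Large Networks

Claude

*Autonomous unpublished manuscript*

*We study the randomized linear programming (RLP) method of Talluri and van Ryzin on networks of arbitrary size, assuming Poisson requests with bounded, continuously distributed fares. We first consider hub networks, where an itinerary is one leg or joins an inbound leg to an outbound leg. Suppose that each leg has enough local demand at every fare, or that fare densities are nonincreasing and demand per leg is bounded. Then removing a seat sets off a chain of rebookings whose length has a geometric tail. Consequently, the highest and lowest RLP bid prices of a leg can be computed on a surrounding subnetwork, with an error that decays exponentially in its radius. Under the second assumption, deterministic linear programming (DLP) prices can lack this property. We then consider general networks with fare densities that are nonincreasing up to a constant factor. If itinerary lengths and the number of booking curves are bounded, the RLP method loses only a logarithmic number of fares per leg. This holds for any number of samples, provided prices are recomputed at each request with a fixed tie-breaking rule. No nondegeneracy assumption is needed, and the bound involves neither the number of itineraries nor any condition number.*

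**B**id prices on an airline network are computed jointly, because a sale on one leg displaces passengers who would have used other legs. TALLURI and VAN RYZIN (1999), following SMITH and PENN (1988), obtain them by averaging the dual prices of linear programs solved on simulated demand. They tested this method with 30 samples on networks of at most about 100 legs, while observing that a large carrier has some 5000 legs of about 300 seats each. It is thus the number of legs that is large in practice. This raises two questions. How far through a large network do displacement effects travel? And how much revenue does the method lose on each leg?

## 1. INTRODUCTION AND OVERVIEW

THE NETWORK HAS $m$ legs, with remaining capacities given by a nonnegative integer vector $x$. Itinerary $j$ has incidence vector $A^j\in\{0,1\}^m$ and uses between 1 and $L$ legs. Distinct itineraries use distinct sets of legs. A request $z=(j,r)$ asks for one seat on each leg of $j$ at fare $r$, and we write $A^z$ and $r^z$ for its incidence vector and fare. Money is measured in units of the highest possible fare, so $0<r\le1$.

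Time $t$ counts down from $T$ to 0. Demand consists of $P$ independent Poisson segments. The expected number of requests still to come from segment $p$ is $\alpha^p_t$. This booking curve is nondecreasing and absolutely continuous, with $\alpha^p_0=0$, and is otherwise arbitrary. Each request of the segment draws its itinerary and fare independently from a bounded density $f^{pj}(r)$. The demand to come at time $t$ is therefore a Poisson process $S$ with intensity

$$\Lambda^j(r)=\sum_p\alpha^p_t f^{pj}(r),$$

which is zero for $r>1$. We omit $t$ when it is fixed.

We use the Mecke formula (LAST and PENROSE, 2017, Theorem 4.1). For measurable $F$ that is nonnegative or bounded,

$$E\sum_{z\in S}F(z,S)=\sum_j\int E\,F\big((j,r),S+(j,r)\big)\Lambda^j(r)\,dr. \tag{1}$$

### 1.1 The Two Linear Programming Methods

The perfect information (PI) revenue is

$$v(x,S)=\max\Big\{\sum_{z\in S}r^zy^z:\ \sum_{z\in S}A^zy^z\le x,\ 0\le y\le1\Big\}. \tag{2}$$

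By duality, it is the minimum over $\mu\ge0$ of

$$G_S(\mu)=\mu^Tx+\sum_{z\in S}(r^z-\mu^TA^z)^+ .$$

Define $q^j(u)=\int_u^\infty\Lambda^j(r)\,dr$ and $\phi^j(u)=\int(r-u)^+\Lambda^j(r)\,dr$, so that $(\phi^j)'=-q^j$. The DLP replaces demand by its mean, and its dual objective is

$$g(\mu)=EG_S(\mu)=\mu^Tx+\sum_j\phi^j(\mu^TA^j).$$

Let $J^{\rm PI}=Ev(x,S)$ and $J^{\rm LP}=\min_{\mu\ge0}g(\mu)$. No policy earns more than $J^{\rm PI}$ in expectation, and $J^{\rm PI}\le J^{\rm LP}$.

Both $G_S$ and $g$ attain their minima on

$$Q_x=\{\mu\in[0,1]^m:\ \mu^i=1\text{ whenever }x^i=0\}.$$

To break ties, fix any vector $\omega$, possibly zero. Among the minimizers of a convex function on $Q_x$, keep those that minimize $\omega^T\mu$, and *select* the one of least Euclidean norm. Let $\mu(S)$ and $\mu_*$ be the selected minimizers of $G_S$ and $g$.

When a request $(j,r)$ arrives, the *RLP control* draws $N\ge1$ fresh independent samples of the demand to come and forms

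$$\hat\mu=\frac1N\big(\mu(S_1)+\dots+\mu(S_N)\big).$$

It accepts if $r>\hat\mu^TA^j$. The *DLP control* uses $\mu_*$ in place of $\hat\mu$. Both are feasible, because a full leg has price 1.

### 1.2 Results and Earlier Work

Theorem 1 concerns hub networks. Suppose that connecting demand is at most $K$ times local demand, in the fare-by-fare sense of Condition 1. Then removing a seat changes at most $2(K+1)$ bookings on average, and the influence of distant legs on a bid price decays exponentially. Neither bound depends on the capacities or on the size or shape of the network. Exponential decay persists without any local demand if fare densities are nonincreasing and demand per leg is bounded.

This is a correlation decay theorem for random weighted $b$-matchings. Such theorems are known on trees and locally tree-like graphs (GAMARNIK, NOWICKI and SWIRSZCZ, 2006; WÄSTLUND, 2012; LAM and SEN, 2025). For graphs with short cycles, Lam and Sen prove polynomial decay when degrees are at most three. KRISHNAN and RAY (2024) prove uniqueness of the optimal monomer-dimer configuration on $\mathbb Z^d$. These models have unit capacities and are not all contained in ours. However, we know of no earlier exponential bound that holds on every bipartite graph. The locality results of REBESCHINI and TATIKONDA (2019) require strongly convex costs, so they do not cover linear programs.

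Theorem 2 concerns arbitrary networks. Suppose that each fare density is nonincreasing up to a factor $\kappa$. Then the RLP control, for every $N$, falls short of $J^{\rm LP}$ by

$$O\big(LP\kappa^2\log(2+C+\alpha/m)\big)$$

per leg. Here $C$ is the largest capacity, $\alpha$ is the total expected demand, and the implied constant is absolute.

TOPALOGLU (2009) proved that the RLP method is asymptotically optimal on a fixed network. Sharper bounds are known for other controls.

- With finitely many fares, BUMPENSANTI and WANG (2020) and VERA and BANERJEE (2021) obtain bounded loss against $J^{\rm PI}$.
- With continuous fares, LI and YE (2022) and BRAY (2024) obtain logarithmic or nearly logarithmic loss under nondegeneracy.
- JIANG, MA and ZHANG (2025) and CHEN and WANG (2025) obtain a squared logarithm without nondegeneracy. The former also obtain a single logarithm under a growth condition on the dual.

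The constants in these bounds depend on quantities such as the smallest arrival rate or the curvature of the dual. Theorem 2 has no such dependence and is linear in $m$.

Our fare assumption is restrictive in one respect: densities must extend down to zero, which several of these papers do not require. Some restriction is necessary, since vanishing densities and gaps can force larger losses on a single leg (BESBES, KANORIA and KUMAR, 2025; ZHANG, 2026). Even with uniform fares and a known number of requests, a logarithmic loss on one leg is unavoidable (LUEKER, 1998; Bray, 2024).

Section 2 proves locality and gives examples where it fails. Section 3 proves the revenue bound. Section 4 combines the two in a decentralized control, and Section 5 concludes.

## 2. LOCALITY OF THE RLP BID PRICES

IN A *hub network*, each leg is inbound or outbound. Each itinerary is *local* (one leg) or *connecting* (one leg of each kind). Any set of connections is allowed, such as those at a hub operating over many days. The distance between two legs is the least number of connecting itineraries needed to link them.

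Call $S$ *generic* if no nontrivial combination of its fares with coefficients in $\{0,\pm1\}$ vanishes. This holds with probability one. The constraint matrix is totally unimodular, so for generic $S$ the program (2) has a unique solution, which is integral. Let $M(x,S)$ be the set of requests that it books. For $x^i\ge1$, define the displacement cost

$$\Delta^i(x,S)=v(x,S)-v(x-e^i,S),$$

where $e^i$ is the $i$th unit vector.

The function $v$ is linear in $x^i$ between consecutive integers. Hence the optimal dual prices of leg $i$ fill the interval

$$[\Delta^i(x+e^i,S),\ \Delta^i(x,S)]. \tag{3}$$

The expectations of its endpoints are the one-sided partial derivatives of $J^{\rm PI}$, that is, the lowest and highest RLP bid prices.

Let $\Lambda^{(k)}$ be the intensity of local demand on leg $k$, and put

$$\gamma^k(r)=\sum_{j\text{ connecting, using }k}\ \sup_{r'\ge r}\Lambda^j(r').$$

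Either of the following conditions suffices for locality.

**CONDITION 1.** *For every leg $k$ and every $r>0$, $\gamma^k(r)\le K\Lambda^{(k)}(r)$.*

**CONDITION 2.** *Every $\Lambda^j$ is nonincreasing on $(0,\infty)$, and the expected number of requests using any one leg is at most $\Gamma$.*

Set $\rho=K/(K+1)$ under Condition 1 and $\rho=1-e^{-\Gamma}$ under Condition 2. If all fares are uniform on $(0,1]$, the first value of $\rho$ can be taken to be the largest connecting share of a leg's demand.

### 2.1 Proof of Locality

Fix a leg $i$ with $x^i\ge1$. By symmetry, assume that it is inbound.

The residual graph of $M(x,S)$ has the legs and an extra node 0 as its nodes. Give each request an inbound end $h$ and an outbound end $k$, using 0 for a missing end. The arcs are as follows.

- A booked request gives an arc $h\to k$ of cost $r$, representing cancellation.
- An unbooked request gives an arc $k\to h$ of cost $-r$, representing booking.
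- There are *slack arcs* of cost zero from 0 to every inbound leg and from every outbound leg to 0. The reverse arc, also of cost zero, is present when the leg has an empty seat.

We use two standard facts (AHUJA, MAGNANTI and ORLIN, 1993, Chapter 9). First, a feasible allocation is optimal exactly when its residual graph has no negative cycle. Second, $M(x-e^i,S)$ results from carrying out the changes along a shortest path from $i$ to 0.

Write $d(\cdot,\cdot)$ for shortest-path costs in this graph, so that $\Delta^i(x,S)=d(i,0)$. For generic $S$, shortest simple paths are unique. We call the one from $i$ to 0 the *displacement chain*.

The chain alternates between inbound and outbound legs until it reaches 0. Its $2s$th arc, if there is one, leaves an outbound leg. Let $\mathcal C_s$, $\mathcal L_s$ and $\mathcal Z_s$ be the events that this arc exists and is, respectively, a connecting request, a local request or a slack arc. The chain has more than $2s$ arcs exactly on $\mathcal C_s$.

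We compare these events through the range of fares at which an additional request would enter the chain. Let $V_s$ be the set of outbound legs whose shortest path from $i$ avoids 0 and has $2s-1$ arcs. For $k\in V_s$, define the open interval

$$W^k=\big(d(i,k)-d(i,0),\ d(0,k)\big).$$

Its left endpoint is nonnegative because of the slack arc $k\to0$. Likewise, $d(h,0)\ge0$ for inbound $h$, because there is a slack arc $0\to h$ and no negative cycle.

**LEMMA 1.** *Let $S$ be generic, and compute $d$, $V_s$ and $W^k$ from $S$.*

*(a) Let $z$ be a connecting request with ends $h,k$ and fare $r$, such that $S+z$ is generic. If $z$ is the $2s$th arc of the chain of $S+z$, then $k\in V_s$ and*

$$d(i,k)-d(i,0)<r-d(h,0)\le d(0,k).$$

*(b) Let $k\in V_s$ and $w\in W^k$. Adding an arc $k\to0$ of cost $-w$ creates no negative cycle. The shortest path from $i$ to 0 then has the new arc as its $2s$th arc.*

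*Proof.* (a) The arc of $z$ leaves an outbound leg, so $z$ is unbooked. Thus $M(x,S+z)=M(x,S)$, and the two residual graphs differ only in this arc. The parts of the chain before and after $z$ are therefore shortest paths for $S$. This gives $k\in V_s$ and, by uniqueness of the chain,

$$d(i,k)-r+d(h,0)<d(i,0).$$

Since there is no negative cycle, we also have $r\le d(h,0)+d(0,k)$.

(b) A cycle through the new arc costs at least $d(0,k)-w>0$. The shortest path to $k$ followed by the new arc costs $d(i,k)-w<d(i,0)$. $\square$

Apply Eq. 1 and Lemma 1(a), and substitute $w=r-d(h,0)$. Because $w\le r$, we obtain

$$\Pr(\mathcal C_s)\le\sum_k\int_0^1\Pr(k\in V_s,\ w\in W^k)\,\gamma^k(w)\,dw. \tag{4}$$

**LEMMA 2.** *Under Condition 1, $\Pr(\mathcal C_s)\le K\Pr(\mathcal L_s)$.*

*Proof.* Suppose $k\in V_s$ and $w\in W^k$, and add a local request on $k$ with fare $w$. By Lemma 1(b), it stays unbooked and becomes the $2s$th arc of the chain. Equation 1 therefore gives

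$$\Pr(\mathcal L_s)\ge\sum_k\int_0^1\Pr(k\in V_s,\ w\in W^k)\,\Lambda^{(k)}(w)\,dw.$$

Comparison with Eq. 4 proves the claim. $\square$

Without local demand, we end the chain by leaving a seat empty instead.

**LEMMA 3.** *Under Condition 2, $\Pr(\mathcal C_s)\le(e^\Gamma-1)\Pr(\mathcal Z_s)$.*

*Proof.* Fix an outbound leg $k$ and $w\in(0,1)$. Form $S'$ from $S$ by lowering the fare of every request that uses $k$ by $w$, and deleting those whose fares become nonpositive. Let $\mathcal Z_s^k$ be the event that the $2s$th arc of the chain is the slack arc $k\to0$. We claim that, almost surely, $k\in V_s$ and $w\in W^k$ imply $S'\in\mathcal Z_s^k$.

Under these hypotheses $d(0,k)>0$, so $k$ has no empty seat. Every arc into $k$ is then a cancellation, and its cost falls by $w$. Every arc out of $k$, other than the slack arc, is a booking, and its cost rises by $w$.

For cycles and for paths from $i$ to 0, this has the same effect as keeping the old fares and giving the slack arc cost $-w$. By Lemma 1(b), the allocation stays optimal and the chain ends with that arc at step $2s$. Requests with negative fares appear in neither the allocation nor the chain, so deleting them changes nothing. This proves the claim.

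On itineraries that use $k$, the Poisson process $S'$ has intensity $\Lambda^j(r+w)\le\Lambda^j(r)$. Hence $S$ has the law of $S'$ plus an independent Poisson process of total mean

$$\Gamma^k(w)=\sum_{j\text{ using }k}\int_0^w\Lambda^j(r)\,dr.$$

That process is empty with probability $e^{-\Gamma^k(w)}$. It follows that

$$\Pr(k\in V_s,\ w\in W^k)\le\Pr(S'\in\mathcal Z^k_s)\le e^{\Gamma^k(w)}\Pr(S\in\mathcal Z_s^k).$$

Finally, $\gamma^k\le(\Gamma^k)'$ almost everywhere, so $\int_0^1\gamma^k(w)e^{\Gamma^k(w)}dw\le e^\Gamma-1$. Substitute in Eq. 4 and sum over $k$. $\square$

Let $\Delta^{i,R}$ be the displacement cost computed from only those requests whose legs all lie within distance $R$ of $i$.

**THEOREM 1.** *Consider a hub network whose Poisson demand satisfies Condition 1 or Condition 2. For every capacity vector $x$, every leg $i$ with $x^i\ge1$, and all integers $s,R\ge0$:*

*(a) The displacement chain has more than $2s$ arcs with probability at most $\rho^s$. In particular, $M(x,S)$ and $M(x-e^i,S)$ differ in at most $2/(1-\rho)$ requests on average.*

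*(b) $E\,|\Delta^i(x,S)-\Delta^{i,R}(x,S)|\le\rho^{\lfloor R/2\rfloor}$.*

*Proof.* (a) Let $\mathcal C_0$ be the sure event. The events $\mathcal C_s,\mathcal L_s,\mathcal Z_s$ are disjoint subsets of $\mathcal C_{s-1}$. Lemma 2 or Lemma 3 therefore gives $\Pr(\mathcal C_s)\le\rho\Pr(\mathcal C_{s-1})$. Iterate, and sum the tail probabilities.

(b) Call a request *crossing* if its legs are at distances $R$ and $R+1$ from $i$. For $\eta\in[0,1]$, form $S_\eta$ by lowering all crossing fares by $\eta$ and deleting those that become nonpositive. This Poisson process satisfies the same condition as $S$, with the same constant. Moreover, $\Delta^i(x,S_\eta)$ is continuous and piecewise linear in $\eta$. It equals $\Delta^i(x,S)$ at $\eta=0$ and $\Delta^{i,R}(x,S)$ at $\eta=1$.

For almost every $\eta$, its slope is the number of crossing requests that the chain books minus the number that it cancels. All legs at distance $R$ are of the same kind, inbound or outbound. Hence outward crossings are all cancellations or all bookings, and inward crossings are the opposite. As the two directions alternate along the chain, the slope is at most 1 in absolute value.

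The slope is zero unless the chain has more than $R$ arcs. Apply part (a) to $S_\eta$ and integrate over $\eta$. $\square$

Applying part (b) at $x$ and at $x+e^i$ shows that both endpoints of Eq. 3 are local. So is the displacement cost of a feasible connecting itinerary with legs $h$ and $k$, which equals $\Delta^h(x,S)+\Delta^k(x-e^h,S)$.

### 2.2 Examples of Nonlocality

The first example shows that randomization is responsible for locality under Condition 2. Take legs $1,\dots,m$, with an itinerary joining each consecutive pair, and let $\Lambda^j=4$ on $(0,1]$. Give leg 1 capacity 2, leg $m$ capacity 3, and every other leg capacity 4. Condition 2 holds with $\Gamma=8$.

Consider the allocation that sells two seats on every itinerary, at fares above $1/2$. It is supported by the prices with $\mu^m=0$ and $\mu^k+\mu^{k+1}=1/2$, so it solves the DLP. Complementary slackness allows no other dual solution. The DLP price of leg 1 is therefore $1/2$ for even $m$ and 0 for odd $m$. By Theorem 1, its highest and lowest RLP prices converge exponentially as $m$ grows.

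The second example shows that locality under Condition 1 does not extend to three-leg itineraries. Build a tree of any depth. Each nonleaf leg starts two itineraries, and each of these uses two new legs at the next level. Add a local itinerary on every leg, and give all itineraries intensity $\theta$ on $(0,1]$. Counting three-leg itineraries as connecting, Condition 1 holds with $K=3$.

The sequence $\delta_k=\tfrac23(-1)^k+\tfrac13(-\tfrac14)^k$ satisfies

$$3\delta_0+4\delta_1=0,\qquad\delta_{k-1}+5\delta_k+4\delta_{k+1}=0.$$

Thus the two price vectors that charge $\frac18\pm\frac1{16}\delta_k$ at level $k$ induce the same expected load on every nonleaf leg. For each vector, set the capacities equal to its loads, choosing $\theta$ to make them integers. The vector then minimizes $g$, which is $\theta$-strongly convex on $[0,1]^m$.

Lemma 5 below gives $E\|\mu(S)-\mu_*\|^2\le2m/\theta$. For large $\theta$, we therefore have two networks that differ only in their leaf capacities, but whose RLP prices at the root differ by nearly $1/8$.

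## 3. REVENUE PERFORMANCE OF THE RLP METHOD

THE NETWORK IS now arbitrary, and Conditions 1 and 2 are replaced by the following.

**CONDITION 3.** *There is a $\kappa\ge1$ such that $f^{pj}(r')\le\kappa f^{pj}(r)$ for all $p,j$ and all $0<r\le r'$.*

This includes nonincreasing densities. It also includes any density supported on an interval $(0,\bar r^{pj}]$ and varying there by a factor of at most $\kappa$. Arrival rates are unrestricted. The intensities $\Lambda^j$ inherit the condition, so

$$q^j(r)\le\kappa\Lambda^j(r)\qquad(r>0). \tag{5}$$

For $b,u\ge0$, define

$$D^j(b,u)=\int_b^u(r-b)\Lambda^j(r)\,dr=\phi^j(b)-\int_u^\infty(r-b)\Lambda^j(r)\,dr\ \ge0. \tag{6}$$

This is the loss from using the threshold $u$ when a sale costs $b$. It also equals $\phi^j(b)-\phi^j(u)-(\phi^j)'(u)(b-u)$. The optimality of $\mu_*$ therefore gives

$$\sum_jD^j(\mu^TA^j,\mu_*^TA^j)\le g(\mu)-J^{\rm LP}\qquad(\mu\in[0,1]^m). \tag{7}$$

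A tilde marks quantities computed with the nonincreasing intensity $\tilde\Lambda^j(r)=\sup_{r'\ge r}\Lambda^j(r')$. Note that $\Lambda^j\le\tilde\Lambda^j\le\kappa\Lambda^j$.

### 3.1 Accuracy of the Sampled Prices

Call a request $z\in S$ *tied* if $r^z=\mu(S)^TA^z$. Almost surely at most $m$ requests are tied, since $m+1$ ties would force one of finitely many linear relations among the fares. We turn this count into an error bound. Leave-one-out counts of this kind are familiar from CALAFIORE and CAMPI (2005).

Write $\pi^j=\mu(S)^TA^j$. Let $\mu'$ be the selected minimizer of $G_S(\mu)-\mu^TA^j$ on $Q_x$, and put $\pi^j_+=\mu'^TA^j$.

**LEMMA 4.** *We have $\pi^j\le\pi_+^j$. For $z=(j,r)$, the price $u=\mu(S+z)^TA^j$ equals $\pi^j$ if $r<\pi^j$, equals $\pi^j_+$ if $r>\pi^j_+$, and equals $r$ otherwise.*

*Proof.* Suppose two convex functions differ by a constant near the point selected for one of them. Then the same point is selected for the other, because each stage of the selection is a convex problem, whose local minima are global.

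Now $G_{S+z}$ equals $G_S$ where $\mu^TA^j>r$, and equals $G_S-\mu^TA^j+r$ where $\mu^TA^j<r$. Hence either of $r<\pi^j$ and $r<u$ implies $\mu(S+z)=\mu(S)$. Similarly, either of $r>\pi_+^j$ and $r>u$ implies $\mu(S+z)=\mu'$.

These implications hold for all real $r$. They exclude $\pi^j_+<r<\pi^j$, and they force $u=r$ when $\pi^j\le r\le\pi_+^j$. $\square$

**LEMMA 5.** *Under Condition 3,*

$$J^{\rm PI}\le J^{\rm LP}\le Eg(\mu(S))\le J^{\rm PI}+\kappa m. \tag{8}$$

*Moreover, for any fixed $\bar\mu\in[0,1]^m$ and $b^j=\bar\mu^TA^j$,*

$$\sum_jED^j(b^j,\pi^j)\le g(\bar\mu)-J^{\rm PI}+Lm. \tag{9}$$

*Proof.* Equation 1 and Lemma 4 give

$$J^{\rm PI}=EG_S(\mu(S))=E\Big[\mu(S)^Tx+\sum_j\phi^j(\pi_+^j)\Big].$$

Consequently, by Eq. 5,

$$Eg(\mu(S))-J^{\rm PI}=\sum_jE\int_{\pi^j}^{\pi_+^j}q^j(r)\,dr\le\kappa\sum_jE\int_{\pi^j}^{\pi^j_+}\Lambda^j(r)\,dr.$$

By Eq. 1 and Lemma 4 again, the last sum is the expected number of tied requests. This proves Eq. 8.

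The same two facts give

$$\sum_jE\int_{\pi^j}^\infty(r-b^j)\Lambda^j(r)\,dr=E\sum_{z\in S}(r^z-\bar\mu^TA^z)\,\mathbf 1\{r^z\ge\mu(S)^TA^z\}.$$

Let $y$ solve Eq. 2. By complementary slackness, the indicator equals $y^z$ except at ties, where it exceeds $y^z$ by at most 1. Also $r^z-\bar\mu^TA^z\ge-L$. The sum on the right is thus at least $v(x,S)-\bar\mu^Tx-Lm$. Equation 9 now follows from Eq. 6. $\square$

The loss $D^j(b,u)$ is not convex in $u$, so averaging the samples requires a separate argument. Write $\hat\pi^j=\hat\mu^TA^j$.

**LEMMA 6.** *Assume Condition 3. Let $\bar\mu\in[0,1]^m$ satisfy $g(\bar\mu)\le J^{\rm LP}+Lm$, and put $b^j=\bar\mu^TA^j$. For every $N$,*

$$\sum_jED^j(b^j,\hat\pi^j)\le6\kappa^2Lm.$$

*Proof.* We omit $j$ in pointwise statements and split

$$D(b,u)\le\tilde D(b,\min\{u,b\})+\tilde D(b,\max\{u,b\}).$$

The first term has derivative $-(b-u)^+\tilde\Lambda(u)$ in $u$, which is nondecreasing. It is therefore convex. By Jensen's inequality and Eq. 9, its total expected contribution is at most

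$$\kappa\,(2Lm+J^{\rm LP}-J^{\rm PI}). \tag{10}$$

For the second term, we claim that for $u\ge b$ and any $c\ge0$,

$$\tilde D(b,u)\le2\tilde D(b,c)+2\tilde D(u,c). \tag{11}$$

Because $\tilde\Lambda$ is nonincreasing, $\tilde D(c,u)\le\tilde D(u,c)$ whenever $c\le u$. If $c\le b$, then $\tilde D(b,u)\le\tilde D(c,u)$, and Eq. 11 follows. If $c\ge u$, then $\tilde D(b,u)\le\tilde D(b,c)$.

In the remaining case $b<c<u$, use $r-b\le2(r-c)+(2c-b-r)^+$ for $r\ge c$. This gives

$$\tilde D(b,u)\le\tilde D(b,c)+2\tilde D(c,u)+\tfrac12(c-b)^2\tilde\Lambda(c).$$

The last term is at most $\tilde D(b,c)$, which proves Eq. 11.

Take $c=\mu_*^TA^j$. By Eq. 7 and the convexity of $g$, the second term contributes at most

$$2\kappa\,\big(Lm+Eg(\mu(S))-J^{\rm LP}\big). \tag{12}$$

By Eq. 8, the sum of Eqs. 10 and 12 is at most $\kappa(4L+2\kappa)m\le6\kappa^2Lm$. $\square$

### 3.2 Proof of the Revenue Bound

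We charge each decision against a potential, in the spirit of Vera and Banerjee (2021). The value $J^{\rm LP}$ can have kinks, so we smooth it by exponential weighting. Define

$$\Phi_t(x)=-L\log\int_{[0,1]^m}e^{-g(\mu)/L}\,d\mu.$$

This function appears only in the analysis. Let $\nu$ be the probability measure on $[0,1]^m$ with density proportional to $e^{-g/L}$, and let $\bar\mu$ be its mean. Put $\xi^j=\mu^TA^j$ and $b^j=\bar\mu^TA^j$. Then

$$\Phi_t(x)-\Phi_t(x-A^j)=L\log E_\nu e^{\xi^j/L}=b^j+\delta^j,$$

which defines $\delta^j$. Since $0\le\xi^j\le L$ and $e^a\le1+a+a^2$ for $a\le1$,

$$0\le\delta^j\le\operatorname{Var}_\nu(\xi^j)/L. \tag{13}$$

The first assertion of the next lemma is a standard property of such measures; compare KALAI and VEMPALA (2006).

**LEMMA 7.** *We have $E_\nu g\le J^{\rm LP}+Lm$. Under Condition 3, for any thresholds $u^j\ge0$,*

$$\sum_j\delta^jq^j(u^j)\le3\kappa Lm+2\sum_jD^j(b^j,u^j).$$

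*Proof.* Fix $\mu_0\in[0,1]^m$ and integrate by parts in each coordinate. The boundary terms are nonpositive, so

$$E_\nu\big[\nabla g(\mu)^T(\mu-\mu_0)\big]\le Lm.$$

Taking $\mu_0=\mu_*$ and using convexity proves the first assertion. Taking $\mu_0=\bar\mu$ gives $\sum_j\sigma^j\le Lm$, where

$$\sigma^j=E_\nu\big[(\xi^j-b^j)\big(q^j(b^j)-q^j(\xi^j)\big)\big].$$

Omitting $j$, it remains to show that $\delta q(u)\le3\kappa\sigma+2D(b,u)$. Note that $\tilde\sigma\le\kappa\sigma$, where $\tilde\sigma$ is defined with $\tilde q$ and the same $\nu$.

The function $\tilde q$ is convex and nonincreasing, and it vanishes at $L$. Hence $|\tilde q(\xi)-\tilde q(b)|\ge\tilde q(b)|\xi-b|/L$ on $[0,L]$. With Eq. 13, this gives

$$\delta q(b)\le\tilde\sigma\le\kappa\sigma. \tag{14}$$

This settles the case $u\ge b$.

Now let $u<b$, and put $e=E_\nu(b-\xi)^+$. Equation 13 gives $\delta\le E_\nu|\xi-b|=2e$. Splitting the range of integration at $b-e$ yields

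$$e\int_u^b\Lambda(r)\,dr\le D(b,u)+e\big(\tilde q(b-e)-\tilde q(b)\big).$$

The map $a\mapsto a(\tilde q(b-a)-\tilde q(b))$ is convex on $[0,b]$, being a product of nonnegative, nondecreasing convex functions. By Jensen's inequality, the last term above is at most $\tilde\sigma$. Therefore

$$\delta\big(q(u)-q(b)\big)\le2D(b,u)+2\kappa\sigma.$$

Adding Eq. 14 completes the proof. $\square$

**THEOREM 2.** *Consider any network whose itineraries have at most $L$ legs, with $P$ Poisson segments satisfying Condition 3. Let $C$ be the largest initial capacity, and let $\alpha=\sum_p\alpha^p_T$. For every $N\ge1$ and every tie-breaking vector $\omega$, the expected revenue of the RLP control is at least*

$$J^{\rm LP}-Lm\Big[\log(1+C)+P+22P\kappa^2\log^+(\alpha/m)\Big], \tag{15}$$

*where $J^{\rm LP}$ is evaluated at the initial state. The same bound holds for the DLP control.*

*Proof.* At time $t$ and capacity $x$, define the charge for a request $(j,r)$ as

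$$\ell_{t,x}(j,r)=E_\nu(r-\xi^j)^+-\Pr(r>\hat\pi^j)\,(r-b^j-\delta^j).$$

It is nonnegative by Jensen's inequality and $\delta^j\ge0$. It is at most $L$ because $b^j+\delta^j\le L$. By Eq. 6,

$$\sum_j\int\ell_{t,x}(j,r)\Lambda^j(r)\,dr=E_\nu g-g(\bar\mu)+\sum_jE\big[D^j(b^j,\hat\pi^j)+\delta^jq^j(\hat\pi^j)\big].$$

Lemma 7 gives $J^{\rm LP}\le g(\bar\mu)\le E_\nu g\le J^{\rm LP}+Lm$, so Lemma 6 applies. The right side is thus at most

$$Lm+3\kappa Lm+18\kappa^2Lm\le22\kappa^2Lm.$$

For the DLP control, Eq. 7 replaces Lemma 6 and gives a smaller bound.

Since $\Lambda^j\ge\alpha_t^pf^{pj}$ and the charges are nonnegative, the average charge in segment $p$ satisfies

$$\bar\ell^p_{t,x}=\sum_j\int\ell_{t,x}(j,r)f^{pj}(r)\,dr\le\min\{L,\ 22\kappa^2Lm/\alpha^p_t\}. \tag{16}$$

Differentiating the potential in time gives, for almost every $t$,

$$\frac{\partial\Phi_t(x)}{\partial t}=\sum_p\frac{d\alpha^p_t}{dt}\sum_j\int E_\nu(r-\xi^j)^+f^{pj}(r)\,dr.$$

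A sale of $(j,r)$ earns $r$ and lowers the potential by $b^j+\delta^j$. Let $X_t$ be the remaining capacity, which is a Markov process with finitely many states. Dynkin's formula yields

$$\text{expected revenue}=\Phi_T(X_T)-E\Phi_0(X_0)-\sum_pE\int_0^T\bar\ell^p_{t,X_t}\,d\alpha_t^p. \tag{17}$$

The cube has volume 1, so $\Phi_T(X_T)\ge J^{\rm LP}$. At time 0 we have $g(\mu)=\mu^Tx$. The inequality $(1-e^{-a})/a\ge1/(1+a)$ then gives

$$\Phi_0(X_0)\le Lm\log(1+C).$$

Finally, split each integral in Eq. 17 at $\alpha_t^p=m$. By Eq. 16, it is at most $Lm+22\kappa^2Lm\log^+(\alpha/m)$. $\square$

## 4. SOME COMMENTS ON DECENTRALIZED COMPUTATION

ON A HUB NETWORK, the two theorems allow each leg to be priced from nearby data alone. For each sample $S$, let the *radius-$R$ control* assign the following prices:

- $\Delta^{i,R}(x,S)$ to an inbound leg $i$ with $x^i\ge1$;
- $\Delta^{k,R}(x+e^k,S)$ to an outbound leg $k$ with $x^k\ge1$;
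- 1 to a full leg.

It averages these over the $N$ samples and applies the usual acceptance rule. Put

$$\alpha^*=\sum_p\alpha_T^p\sum_j\sup_rf^{pj}(r),$$

which equals $\alpha$ when fares are uniform on $(0,1]$.

**PROPOSITION 1.** *Consider a hub network satisfying Condition 3. Suppose Condition 1 or Condition 2 holds at all times with the same $\rho$. Then the expected revenue of the radius-$R$ control is at least the quantity in Eq. 15, with $L=2$, minus $4\alpha^*\rho^{\lfloor R/2\rfloor}$.*

*Proof.* After the signs of the outbound coordinates are reversed, $G_S$ is submodular. Its minimizers on $Q_x$ therefore form a compact lattice (TOPKIS, 1978), and one of them simultaneously maximizes all inbound prices and minimizes all outbound prices. This minimizer is $\mu(S)$ when $\omega$ is $-1$ on inbound legs and $+1$ on outbound legs. By Eq. 3, it is the price vector defined above with $R=\infty$.

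Couple the two controls through the same samples. By Theorem 1(b), their thresholds for any itinerary differ by at most $2\rho^{\lfloor R/2\rfloor}$ in expected absolute value. Since $|r-b^j-\delta^j|\le2$, the average charge in Eq. 16 increases by at most

$$4\rho^{\lfloor R/2\rfloor}\sum_j\sup_rf^{pj}(r).$$

Equation 17 holds for the radius-$R$ control with its own charges, and the result follows. $\square$

Under Condition 1, a radius of order $(K+1)\log(2+\alpha^*/m)$ thus costs at most one additional fare per leg.

## 5. CONCLUSIONS

FOR POISSON DEMAND with bounded fares, the RLP method admits guarantees that do not deteriorate as legs are added. On hub networks satisfying Condition 1 or 2, its extreme bid prices are determined locally. On any network satisfying Condition 3, with $L$, $P$ and $\kappa$ fixed, it loses a logarithmic number of fares per leg, even with a single sample.

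The constant in Theorem 2 is too large to be informative at 300 seats, and the decay rate under Condition 2 is slow when demand is heavy. The theorems do not cover finitely many fixed fares. Theorem 2 also does not rank the RLP and DLP controls by revenue, since it holds for both; the distinction established here is in locality. We do not know whether Theorem 1 extends to two-leg itineraries whose connections form a nonbipartite graph.
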